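# Self-Calibrating Hopfield Nets: Exponential Transients under Constant Errors in Bounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time symmetric Hopfield nets with the saturated-linear activation function and weights from a fixed finite set. We prove that such nets can perform $2^{m^{\Omega(1)}}$ full-amplitude oscillations with $m$ units, and can solve PSPACE-complete problems with polynomially many units. This remains true if an adversary changes every bias, every feedback weight and every nonzero coupling by up to an absolute constant $\delta>0$. The errors must be symmetric and constant in time, and may not create new connections. For each choice of errors, the result holds from all initial states outside a set of measure $e^{-m/16}$. While descending its energy function, the net measures the effect of the errors and cancels it to exponential precision.

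## 1 Introduction

A dynamical system with a Liapunov function computes by relaxation: a problem is encoded in its parameters, and the answer is read from the state in which it settles. The standard example is the continuous-time Hopfield net [3,8], proposed both as an associative memory and as an analog heuristic for combinatorial optimization [9]. Its energy function guarantees that it settles, but says little about when.

Šíma and Orponen [15] showed that this can take exponentially long. They built a net of $6n+1$ units that runs through an $(n+1)$-bit binary counter, and used it to simulate polynomial-space computations [16]. Their counter starts from a prescribed state. Its weights are of order $7^n$ and are balanced against the biases to within a small constant. Since physical weights have only a few reliable digits, it is natural to ask whether long transients, and the computational power that comes with them, are merely effects of this precision.

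For binary nets the answer is essentially yes. With polynomially bounded integer weights they converge in polynomial time, and their power drops from PSPACE/poly to P/poly [14]. Random errors in the existing weights make sequential convergence quasi-polynomial on every graph [6], and polynomial on complete graphs [1]. A simple argument points the same way in continuous time. With bounded weights the energy has polynomial range, so exponentially many oscillations must be driven by exponentially small forces. Errors of constant size should overwhelm such forces.

We show that they need not. There are nets with weights from a fixed finite set that oscillate $2^{m^{\Omega(1)}}$ times, and carry out arbitrary polynomial-space computations, under *every* static symmetric perturbation of their biases, feedback weights and existing couplings by at most an absolute constant $\delta$. The initial state may be drawn uniformly at random, with failure probability at most $e^{-m/16}$. Thus neither bounded precision, nor small random errors in the existing weights, nor random restarts guarantee fast convergence.

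The net first runs a sequence of experiments on itself. It uses their outcomes to adjust its own effective energy function until that function agrees, to exponential precision, with a tiny multiple of a prescribed polynomial. Only then does the long computation begin.

The closest earlier idea known to us is due to Michel and Scott [13], who obtain long executions of the 3-FLIP heuristic under random weights by tuning sums of weights very precisely. There the tuning is done by a choice of moves that depends on the weights. Here the net has to find the tuning by its own dynamics, and the errors are arbitrary. Du et al. [4] proved that gradient descent from a random start can be exponentially slow on a specially designed function, because it lingers near saddle points. Maass and Orponen [12] showed that noise renewed at every step severely limits analog computation; our errors are fixed in time.

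Several ingredients are borrowed. Saturated units and gates that fire by positive feedback are used as in [15]. Computation along a slightly tilted valley goes back to Bennett [2]. Trimming by successive approximation is standard in self-calibrating converters [10]. Unstable equilibria are avoided by the usual measure-zero argument, as in [11].

Section 2 fixes the model. Section 3 states the theorem and describes the net, which is verified in Section 4. Section 5 derives the bounds on transients and computational power, and Section 6 lists open problems.

## 2 Preliminaries

A *Hopfield net* with $m$ units is the system

$$y_p'=-y_p+\sigma(\xi_p),\qquad \xi_p=w(0,p)+\sum_{q=1}^m w(q,p)\,y_q\qquad(p=1,\dots,m)\tag{1}$$

on $[0,1]^m$, where $w(p,q)=w(q,p)$ and $\sigma(\xi)=\min(1,\max(0,\xi))$. We call $w(0,p)$ the *bias* and $w(p,p)$ the *feedback* of $p$. A nonzero weight between distinct units is a *link*. A unit is *saturated* at $0$ if $\xi_p\le0$, saturated at $1$ if $\xi_p\ge1$, and *unsaturated* otherwise. The difference between the state of a saturated unit and its saturation value, called its *defect*, decays as $e^{-t}$.

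The *force* on $p$ is $f_p=\xi_p-y_p$. Thus $f=Ay+w_0$, where $A$ is the weight matrix minus the identity and $w_0$ is the bias vector. Equation (1) reads $y_p'=\Pi_p(f_p)$, where $\Pi_p$ is the projection onto the interval $[-y_p,1-y_p]$. In particular,

$$f_p\,y_p'\ge (y_p')^2.\tag{2}$$

The energy $E=-\frac12y^TAy-w_0^Ty$ therefore satisfies $E'\le-\|y'\|_2^2$. Since $E$ is bounded and $y'$ is Lipschitz in time, $y'(t)\to0$ on every trajectory.

We often use the following consequence of (1). If $f_p\ge c>0$ throughout a time interval, then $p$ is saturated at $1$ on all of the interval except possibly its first $1/c$ time units. The same holds for $f_p\le-c$ and saturation at $0$.

A *$\delta$-perturbation* of a net changes every bias, feedback and link by at most $\delta$. The weights remain symmetric and independent of time, and no new links appear. A *swing* of a unit is a passage of its state from below $0.1$ to above $0.9$, or back. A *reversible circuit* is a composition of NOT, controlled-NOT and Toffoli gates. For vectors, $|\cdot|$ denotes the $\ell_1$ norm.

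## 3 A Self-Calibrating Net

**Theorem 1.** *There exist a rational constant $\delta>0$ and a polynomial-time algorithm with the following property. Given a reversible circuit $\pi$ on $k$ bits, a word $x\in\{0,1\}^k$ and an integer $N\ge1$ in binary, the algorithm constructs a Hopfield net, with $m$ units say, whose weights and biases are integer multiples of $\delta$ in $[-4,4]$. The net has a marked clock unit and $k$ marked output units. For every $\delta$-perturbation of the net, all initial states outside a set of measure at most $e^{-m/16}$ give trajectories on which*

1. *the clock unit makes at least $N$ swings, and*
2. *the output units converge to $\pi^N(x)$.*

*The exceptional set may depend on the perturbation. It meets $[1/4,1]^m$ in a null set.*

**PROOF.** The net has three parts. The *cores* perform the computation by descending a target energy $Q$. The *dials* are chains of units through which the forces on the cores can be adjusted in very small steps. The *controller* tests the cores and sets the dials. We describe the parts here and verify them in Section 4.

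Throughout, $\beta$ is a sufficiently small absolute constant, chosen as a power of $1/4$. We allow errors up to $\varepsilon=\beta^{20}$ and round the weights at the end. The notation $O(\cdot)$ hides absolute constants independent of $\beta$. The notation $o(1)$ refers to $\beta\to0$, uniformly in everything else.

**The target energy.** We first write the computation as a flowchart consisting of *hubs* and *rules*. A rule $(h,\ z:\alpha\to\alpha',\ h')$ passes control from hub $h$ to another hub $h'$ if bit $z$ equals $\alpha$, and sets $z$ to $\alpha'$. The rules leaving any hub will concern one bit and have distinct values of $\alpha$. The rules entering any hub will concern one bit and have distinct values of $\alpha'$.

Pad $\pi$ with pairs of NOT gates, so that it is sufficiently large and uses every bit. Before each gate, swap its bits into fresh zero wires, using three controlled-NOT gates per swap. At the end, swap the results back into the original wires. Now each wire meets at most seven gates.

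A NOT gate consists of the rules $(h,z:0\to1,h')$ and $(h,z:1\to0,h')$. A flowchart with entry $g$ and exit $g'$ is made conditional on another bit $z$ by the rules

$$(h,z:0\to0,h'),\qquad(h,z:1\to1,g),\qquad(g',z:1\to1,h').$$

Composing these pieces gives a flowchart for $\pi$. Call its exit $h_0$. Choose $l\ge1$ with $2^l\ge N$, of size $O(1+\log N)$, and add counter bits $z_0,\dots,z_{l-1}$ with the rules

$$(h_i,z_i:1\to0,h_{i+1}),\qquad(h_i,z_i:0\to1,g_i),\qquad(g_{i+1},z_i:0\to0,g_i),$$

omitting the last rule for $i=l-1$. A *closing rule*, which tests a dummy zero bit, leads from $g_0$ to the entry of $\pi$. Started with counter value $2^l-N$, the flowchart applies $\pi$ exactly $N$ times, flips $z_0$ exactly $N$ times, and stops at $h_l$.

Replace each rule by a directed path

$$h\to p\to p'\to h'\quad\text{if }\alpha=\alpha',\qquad h\to p\to r\to r'\to p'\to h'\quad\text{if }\alpha\ne\alpha'.$$

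We say that $p$ *pins* $z$ to $\alpha$, that $p'$ pins $z$ to $\alpha'$, and that $r$ *unlocks* $z$. The underlying undirected graph has bounded degree and girth at least $6$.

Introduce a variable $y_q$ for each node $q$, and variables $z^0,z^1$ for each bit $z$. Let $n$ be the total number of variables. A bit *holds* $\alpha$ if $z^\alpha=1$ and $z^{1-\alpha}=0$. It is *in transit* if $z^0=z^1=1$. A *worm* is a directed path of two or three nodes. A vertex of $\{0,1\}^n$ is *legal* if:

- the nodes with $y_q=1$ form a worm;
- every bit pinned by a node of the worm holds the pinned value;
- every bit holds a value, except that when the worm is $(r,r')$, the bit unlocked by $r$ may be in transit.

Put

$$P_0=\sum_qy_q+\sum_{\{q,q'\}}c_{qq'}\,y_qy_{q'}.$$

Here $c_{qq'}$ is $-2$ for adjacent nodes, $1$ for the ends of a three-node worm, $2$ for all other pairs at undirected distance at most $3$, and $0$ otherwise. Let $S_z=z^0+z^1-1$, and let $U_z$ be the sum of $y_r$ over the nodes that unlock $z$. Define

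$$P=2P_0+\sum_zS_z(S_z-U_z)+\sum_{q\text{ pins }z\text{ to }\alpha}y_q\,z^{1-\alpha},\tag{3}$$

replacing the square of each variable by the variable itself. The pair coefficients of $P$ have absolute value at most $4$. Its *interaction graph*, formed by the pairs with nonzero coefficient, is connected and has degree $O(1)$.

Let $v^*$ be the legal vertex whose bits hold their initial values and whose worm consists of the two inner nodes of the closing rule. Lemma 2 will show that $v^*$ lies on a path $\Gamma$ of legal vertices, along which $P$ vanishes. It also supplies a multilinear quadratic $\varphi$ that decreases along $\Gamma$. The target energy is

$$Q=\Lambda P+\varphi,\qquad \Lambda=n^3\bigl(1+\text{the sum of the absolute coefficients of }\varphi\bigr).$$

Let $B$ be the least positive integer such that $\Lambda$ and all coefficients of $Q$ have absolute value at most $2^B$. Put $L=\beta^{-9}(n+B)$.

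**Cores and dials.** There is one core for each variable of $Q$. The clock unit is the core $z_0^1$, and the outputs are the cores $z^1$ of the $k$ original wires. With $\gamma=10^{-6}$, the dials use three kinds of units.

- A *relay* has feedback $0$ and bias $1/4$. A *chain* is a sequence of relays joined by links of weight $1/8$.
- A *switch* has feedback $1$ and bias $-10^{-4}/2$. The controller will saturate it at $0$ or $1$.
- A *valve of strength $\omega$* has feedback $0$ and bias $-\gamma$. It has a link $2\gamma$ to its own switch and a link $\omega$ to one relay. It is unsaturated, or *open*, when its switch is above $3/4$. It is saturated at $0$, or *closed*, when its switch is below $1/4$.

There are three kinds of dials.

- A *register* of core $a$ is a chain of $5L$ relays, the first of which is linked to $a$ with weight $\beta$. Each relay is linked to $1000$ switches with weight $-\beta^2$. The first relay has one further switch, of weight $+\beta^2$. Each core has four registers, numbered $0$ to $3$.
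- The *slope dial* of $a$ is a chain of $L$ relays, the first of which is linked to $a$ with weight $\beta$. Each relay carries $1000$ ordinary valves of strength $\beta^3$ and one *probe*, a valve of strength $2\beta^3$. The dial is *at rest* when the ordinary valves are open and the probes are closed.
- The *coupling dial* of an edge $\{a,b\}$ of the interaction graph is a chain of $2L$ relays. Relay $1$ is linked to $a$ with weight $\beta$. Relay $L$ is linked to $b$ with weight $\pm\beta$, the sign being opposite to that of the coefficient of $y_ay_b$ in $Q$. Relays $1,\dots,L$ carry one valve each, and the other relays carry $1000$ each. All these valves have strength $\beta^4$.

Relays are always unsaturated, since their excitations lie between $1/4-o(1)$ and $1/2+o(1)$. Each core also has a *hold valve*, with feedback $0$, bias $\gamma$ and a link $\beta$ to the core. It is open unless the controller inhibits it.

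A *setting* assigns $0$ or $1$ to each switch. Given a setting and core states $y\in[0,1]^n$, fix the closed valves and all controller units at $0$. Solve the linear equilibrium equations of the relays and open valves, including the hold valves. The resulting force on the cores is an affine function

$$F(y)=Ky+c\tag{4}$$

with $K$ symmetric. We call it the *reduced force*.

Choose the feedback and bias of each core $a$ so that $K_{aa}=\beta^8$ and $c_a=0$ in the unperturbed net when the slope dials are at rest and all other switches are at $0$. The feedback is then $1+O(\beta^2)$ and the bias is $O(\beta)$. The aim of calibration is a setting of the perturbed net in which $F$ is very close to $-\kappa\nabla Q$ for some $\kappa>0$.

**The controller.** The controller contains an acyclic circuit of *gates*, each with feedback $4$.

| Gate | Inputs | Weight of each input link | Bias |
|---|---|---|---|
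| AND | $j\le2$ gates | $0.1$ | $0.1\,(1/4-j)$ |
| OR | two AND gates | $10^{-3}$ | $-10^{-3}/2$ |
| reader | one sensor | $\beta^2$ | $-3\beta^2/4$ |

Each gate feeds at most two units, and OR gates and readers feed only AND gates. Inserting one-input AND gates always achieves this. The *start gate* is the only AND gate without inputs.

Gates act on the rest of the net through *pulses* and *sensors*. Each of these has feedback $1$, a link $10^{-3}$ to its own *on gate*, and a link $-10^{-3}$ to its own *off gate*. Both are AND gates. A pulse has bias $-10^{-3}/2$ and is of one of three kinds.

- A *setting pulse* has a link $10^{-4}$ to a switch.
- A *clamp* has a link $+\sqrt\beta$ or $-\sqrt\beta$ to a core, which it drives to $1$ or $0$, respectively.
- A *hold pulse* for core $a$ and position $\chi\in\{0.4,0.6\}$ has a link $-2\gamma$ to the hold valve of $a$ and a link $\beta\gamma+\beta^2\chi$ to $a$.

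An *upper* or *lower sensor* of $a$ has a link $\pm\beta$ to $a$ and feeds its own reader. Its bias is chosen so that its force is

$$10^{-3}(y_{\rm on}-y_{\rm off}-1)\pm\beta(y_a-1/2)-\beta/4+\beta^2y_{\rm reader}.\tag{5}$$

Each pulse and sensor is used at most once and otherwise stays saturated at $0$. For this reason the errors in their many links do not accumulate.

A *test* is specified by a core $a$, a position $\chi$, binary values for the other cores, and a setting. Informally, it places $a$ at $\chi$, lets go, and reports which way $a$ moves. Lemma 7 gives a polynomial-time calibration program that makes a sequence of tests. Only the settings in this sequence depend on earlier answers. Each test is implemented by a *round* with its own gates, pulses and two sensors, wired as follows.

1. The first gate of the round turns on the hold pulse, the clamps of the other cores, and the setting pulses of the switches that are to be $1$. The setting is computed by a monotone circuit from the earlier readers. This is possible because the two readers of a round supply an answer and its negation.
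2. The first gate also starts a *delay line* of $3T$ one-input AND gates. Its last gate turns off the hold pulse and turns on both sensors.
3. When either reader fires, both sensors are turned off. When both of their off gates have fired, the remaining pulses are turned off and the next round begins.

The answer is $+$ if the upper reader fires and $-$ if the lower one does. The first round is begun by the start gate.

A *final round* installs the setting computed by the program, permanently, and clamps all cores at $v^*$. After a delay line, it turns off the clamps through a tree of gates of depth $O(\log n)$. We take $T=\beta^{-3}m_1$, where $m_1\ge L$ counts the units described so far, excluding the delay lines.

Finally, add $m_0\ge24\beta^{-4}$ *reset units*, enough to make up at least half of the net. Each has feedback $0$, bias $-1$, and a link $-1$ to every gate, pulse and sensor. An initial state is *good* if the reset units have average state at least $1/4$. This completes the construction, which takes polynomial time.

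## 4 Formal Verification

Lemmas 2 and 3 describe the target energy near the path $\Gamma$. From Lemma 4 onward we fix an arbitrary $\varepsilon$-perturbation. Lemma 4 shows that, although the fine steps of a dial are uncertain by exponential factors, neighboring steps have bounded ratios. Lemmas 5 and 6 show that the controller performs tests correctly. Lemma 7 gives the calibration program, and Lemma 8 follows the calibrated net along $\Gamma$.

**Lemma 2.**

1. *$P$ vanishes at legal vertices and is at least $1$ at their illegal neighbors.*
2. *In the subgraph of the cube induced by the legal vertices, the component of $v^*$ is a path $\Gamma$. From $v^*$ to its last vertex, the clock variable changes $N$ times. At the last vertex the outputs hold $\pi^N(x)$.*
3. *One can compute in polynomial time a multilinear quadratic $\varphi$ with integer coefficients that decreases by at least $1$ along each edge of $\Gamma$. Its pair terms lie in the interaction graph of $P$.*

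**PROOF.** 1. Clearly $P_0=0$ on worms. Consider changing one node of a worm.

Deleting a node gives a worm, a single node with $P_0=1$, or the two ends of a worm with $P_0=3$. Adding a node not adjacent to the worm costs at least $1$. By the girth bound, any other added node is adjacent to exactly one node of the worm. For a two-node worm the cost is then $1-2+1=0$ if a worm results, and $1-2+2=1$ otherwise. For a three-node worm the cost is at least $1-2+1+1=1$.

Now consider a neighbor of a legal vertex. If its nodes do not form a worm, then $2P_0\ge2$. At most one bit has $S_z\ne0$, and this bit has $S_z=1$ and $U_z\le2$. Hence $P\ge1$. If its nodes do form a worm, then every $U_z\le1$. All terms of (3) are then nonnegative integers, and they all vanish exactly when the vertex is legal. Here we use that any worm containing $r$, other than $(r,r')$, pins the bit that $r$ unlocks.

2 and 3. Call a move between legal vertices *forward* if it does one of the following:

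- extends a two-node worm at its head;
- removes the tail of a three-node worm;
- at a worm $(r,r')$, takes the bit from $\alpha$ to transit or from transit to $\alpha'$.

Every move between legal vertices is a forward move or the reverse of one. The pins and the conditions on the rules at a hub ensure that each legal vertex has at most one forward move and at most one reverse move. Forward moves execute the flowchart.

Define the *local state* $\ell$ to be the worm, together with the state of the unlocked bit if the worm is $(r,r')$. Let $\ell^*$ be the local state of $v^*$. Every cycle of forward transitions between local states passes through $\ell^*$. So there is an integer function $\operatorname{rank}(\ell)\in[0,J)$, where $J$ is the number of local states, that increases along every transition not entering $\ell^*$.

Let $\operatorname{val}=\sum_i2^iz_i^1$. Its change since the last occurrence of $\ell^*$ is a function $\Delta(\ell)$ of the local state. Indeed, the change is $0$ within $\pi$, is $1-2^i$ at $h_i$, and is $1$ at every $g_i$. Therefore

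$$-J\,(\operatorname{val}-\Delta(\ell))-\operatorname{rank}(\ell)\tag{6}$$

decreases by at least $1$ in every forward move. There are consequently no cycles, which proves part 2.

It remains to represent an arbitrary integer function of $\ell$ by a quadratic. At a worm $(r,r')$, the three states of the bit are affinely independent. The required values are given by $y_r$ times an integer affine function of $z^0,z^1$. On any other worm, this term is a constant determined by the worm. The value on each remaining two-node worm can be fixed by the coefficient of its edge. The value on each three-node worm can then be fixed by the coefficient of its two ends, which belong to no other common worm. Applied to (6), this gives $\varphi$. $\square$

From now on $\Gamma$ includes its edges. Let $\rho(y)$ be the $\ell_1$ distance from $y\in[0,1]^n$ to $\Gamma$.

**Lemma 3.** *Suppose that $\rho=\rho(y)\le0.01$.*

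1. *We have $\rho^2/2\le P(y)=O(\rho)$. Moreover, some coordinate $a$ satisfies $|\Pi_a(-\lambda\,\partial_aP(y))|\ge\lambda\rho/(10n)$ for all $\lambda\in(0,1]$.*
2. *Let $\kappa>0$, and let $F$ be a vector with $\|F+\kappa\nabla Q(y)\|_\infty\le\kappa/2$. If $\Pi_a(F_a)=0$ for all $a$, then $y$ is the last vertex of $\Gamma$.*

**PROOF.** Take an edge of $\Gamma$ nearest to $y$, say in direction $j$, and let $v$ be its endpoint nearer to $y$. Use the coordinates $u_a=|y_a-v_a|$. Let $i$ be the direction of the other edge of $\Gamma$ at $v$; if there is none, omit $u_i$ below. Put $\bar u=\sum_{a\ne i,j}u_a$. Then $\rho=u_i+\bar u$ and $u_i\le u_j\le1/2$.

For $a\ne i,j$, multilinearity and Lemma 2 give $\partial P/\partial u_a\ge1-u_j\ge1/2$ at the point of the edge nearest to $y$. Within distance $\rho$ of that point,

$$\partial P/\partial u_a\ge1/2-4\rho\ge0.46.\tag{7}$$

On the face $\bar u=0$ we have $P=\theta u_iu_j$ with $\theta\ge1$, since the fourth vertex of the face is illegal.

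1. It follows that $P(y)\ge u_i^2+0.46\,\bar u\ge\rho^2/2$. The upper bound holds because the partial derivatives of $P$ are $O(1)$. If $\bar u\ge\rho/10$, some $a\ne i,j$ has $u_a\ge\rho/(10n)$, and (7) gives the last claim. Otherwise $u_i\ge0.9\rho$ and $\partial P/\partial u_i\ge u_j-4\bar u\ge\rho/2$, so $a=i$ works.

2. By (7) and the choice of $\Lambda$, the vector $F$ points toward smaller $u_a$ for every $a\ne i,j$. Hence $\bar u=0$. Write $u_-$ and $u_+$ for the backward and forward coordinates at $v$. On the face,

$$Q=Q(v)+\theta_-u_--\theta_+u_++\theta'u_-u_+,\qquad\theta_\pm\ge1,\quad\theta'>0.$$

Stationarity forces $u_-=0$. If there is a forward edge, it then forces $u_+=1$, contrary to $u_+\le1/2$. So $v$ is the last vertex and $y=v$. $\square$

For a dial in a given setting, restrict $-A$ to its relays and open valves, and eliminate the valves by taking the Schur complement. Let $G$ be the inverse of the resulting tridiagonal matrix.

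**Lemma 4.**

1. *We have $0.9\le G_{qq}\le1.1$. Moving $q$ one step away from $i$ multiplies $G_{iq}$ by a factor in $[1/9,1/7]$. Opening or closing one valve multiplies each entry of $G$ by $1+o(1)$.*
2. *The switches of a register of $a$ affect only $c_a$. Their contributions are additive and independent of all other switches. A switch of weight $\pm\beta^2$ on relay $j$ contributes $\pm(1+o(1))\beta^3G_{1j}$. When all register switches are at $0$, we have $c_a=O(\beta^4)$.*
3. *The slope dial of $a$ affects only $K_{aa}$ and $c_a$. Always $K_{aa}=O(\beta^8)$, and $K_{aa}=(1+o(1))\beta^8$ when this dial is at rest. Opening a valve of strength $\omega$ on its relay $j$ increases $K_{aa}$ by $(1+o(1))\beta^2\omega^2G_{1j}^2$.*
4. *For $a\ne b$, we have $K_{ab}=0$ unless $\{a,b\}$ has a coupling dial. In that case $K_{ab}$ depends only on this dial, has the sign of its link to $b$, and satisfies $10^{-L}\le|K_{ab}|\le7^{-L}$. Opening a valve on relay $q$ multiplies $K_{ab}$ by*

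$$1+(1+o(1))\,\beta^8G_{rq}^2/G_{rr},\qquad r=\min(q,L).$$

*For two coupling dials in the same setting, the values $|K_{ab}|$ agree to within a factor $e^{O(\varepsilon L)}$.*

**PROOF.** The tridiagonal matrix has diagonal entries $1+o(1)$ and off-diagonal entries $-1/8+O(\varepsilon)$. Solve for its $i$th inverse column, starting from an end of the chain. Successive ratios obey a recursion

$$\theta\mapsto\frac{1/8+o(1)}{1+o(1)-\theta/8},$$

starting from $\theta=0$. So they lie in $[1/9,1/7]$, and the equation at $i$ gives the bound on $G_{ii}$.

Each ratio depends only on the step and its direction. Hence, if $r$ is the point between $i$ and $j$ nearest to $q$,

$$G_{iq}G_{qj}=G_{ij}\,G_{rq}^2/G_{rr}=O(G_{ij}).\tag{8}$$

Opening a valve on relay $q$ lowers the $q$th diagonal entry by $(1+o(1))\omega^2$ and changes the effective bias of $q$ by $O(\omega)$. By the rank-one update formula, it increases $G_{ij}$ by $(1+o(1))\omega^2G_{iq}G_{qj}$. Together with (8), this proves part 1.

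Different dials meet only at cores, so their contributions to (4) add. A dial attached to $a$ at relay $i$ contributes $G_{ii}$ times the square of the attaching link to $K_{aa}$. A coupling dial contributes $G_{1L}$ times the product of its two attaching links to $K_{ab}$. A bias on relay $j$ contributes to $c_a$ with the factor $G_{ij}$ times the attaching link. Registers contain no valves. These observations give the stated effects of single switches and valves, and the bounds on $|K_{ab}|$.

The rows of $G$ have sums $O(1)$, each relay has $O(1)$ links, and each core has $O(1)$ dials. Thus all valves of a dial, of strength $O(\omega)$, together change $K_{aa}$ by $O(\beta^2\omega^2)$ and $c_a$ by $O(\beta\omega)$. For the same reasons the perturbation changes both by $O(\varepsilon)$; links to controller units contribute nothing, since these units are fixed at $0$. This gives the bounds on $K_{aa}$ and $c_a$.

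Finally, interpolate linearly between the matrices of two coupling dials in the same setting. They differ by $O(\varepsilon)$ in $O(L)$ entries. By (8) and part 1, the derivative of $\ln G_{1L}$ with respect to each of these entries is $O(1)$. The last claim follows. $\square$

A gate has *fired* once its state reaches $1/2$ after the time $t_0$ at which the sum of the reset states equals $0.1$. The start gate is *enabled* at $t_0$. Any other AND gate is enabled when all its inputs have fired. An OR gate is enabled when one of its inputs is enabled. A reader is enabled when its sensor reaches $1/2$ after $t_0$.

**Lemma 5.** *From a good initial state, the following hold.*

1. *A gate is saturated at $0$ until it is enabled, and saturated at $1$ forever after it fires. An enabled AND or OR gate fires after a time between $0.4$ and $O(1)$.*
2. *A pulse or sensor is saturated at $0$ until its on gate is enabled, and again from $O(1)$ time after its off gate fires. A pulse is saturated at $1$ from $O(1)$ time after its on gate fires until its off gate is enabled.*
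3. *Suppose a round begins, and that in every earlier round one reader fired and the other is never enabled. Then its delay line takes time at least $T$. Within time $T/2$, all switches and clamped cores are saturated at their prescribed values, and all valves are open or closed as prescribed. This persists until the relevant pulses are turned off.*

**PROOF.** Reset units are always saturated at $0$, so their sum is $I(t)=I(0)e^{-t}$. Without them, every controller unit has excitation at most $5$. So all controller units are saturated at $0$ while $I\ge6$. When $I=6$, their states are at most $6/I(0)\le\beta^4$. Call a unit *quiet* if its state is at most $\beta^4$. While all controller units are quiet and $I\ge0.1$, their excitations are negative. Thus all stay saturated at $0$ until $t_0$.

Suppose that all gates not yet enabled are quiet. Consider one of them. Any AND gate that it feeds is also not enabled, and hence quiet.

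If it is an AND gate, its bias and inputs contribute at most $-0.025+o(1)$, and the units it feeds contribute at most $0.002+o(1)$. If it is an OR gate, its excitation is at most $-10^{-3}/2+o(1)$. If it is a reader, its excitation is at most $-\beta^2/4+O(\beta^4)$. All these excitations are strictly negative. By continuity, no gate can be the first to leave saturation before it is enabled.

After $t_0$, a gate with state at least $1/2$ has excitation above $1$, so firing is permanent. Within $O(1)$ time after an AND gate is enabled, its inputs exceed $0.99$ and $I<10^{-5}$. Its force is then at least $0.02$, and it fires in $O(1)$ time. The same argument applies to an OR gate, with force at least $10^{-4}$. The lower bound $0.4$ holds because speeds are at most $1$. This proves part 1.

The links from a pulse to switches, cores and hold valves have total absolute weight at most $10^{-4}+o(1)$. In each situation listed in part 2, the force therefore has the required sign and absolute value at least $10^{-4}$. For sensors this follows from (5).

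By parts 1 and 2, the gates evaluate their monotone circuit correctly. Within $O(m_1)$ time of the beginning of the round, all pulses and sensors are correctly saturated. After $O(\log(m_1/\beta))$ further time, their defects sum to at most $\beta^4$.

Each switch then has a force of the prescribed sign and of size at least $10^{-5}$. On a clamped core, the clamp dominates all other forces, which total $O(\beta)$. So these units saturate within $O(\beta^{-1/2})$ time, and the valves follow their switches or hold pulses. Since $T=\beta^{-3}m_1$, part 3 follows. $\square$

**Lemma 6.** *For all good initial states outside a null set, the following holds. Suppose a test round begins as in Lemma 5.3, with a setting in which the tested core satisfies $K_{aa}>0$. Let $X$ be the value of $F_a$ when $y_a=\chi$ and the other cores have their prescribed values. Then one reader of the round fires and the other is never enabled. The answer $+$ implies $X>-K_{aa}/100$, and the answer $-$ implies $X<K_{aa}/100$.*

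**PROOF.** The reduced force may be exponentially smaller than the transient forces from the dials. We therefore bound the total displacement that these transients can cause.

Let $R$ be the set of relays and open valves. Let $S$ be the set of all other neighbors of $R\cup\{a\}$, excluding $a$ and any sensor that has left saturation in this round. Consider an interval on which $R$ is unsaturated and $S$ is saturated at fixed values. Let $d$ be the vector of defects of $S$. Let $e$ be the deviation of $y_R$ from its equilibrium value for the current $y_a$ and $d=0$. Then

$$d'=-d,\qquad y_R'=A_{RR}e+A_{RS}d,\qquad e'=y_R'+A_{RR}^{-1}A_{Ra}\,y_a'.\tag{9}$$

Put $\mu=2\sqrt\beta$. In the $\ell_1$ operator norm, $\|A_{RR}+\mathrm{Id}\|\le1/2$, $\|A_{RS}\|\le1$ and $\|A_{Ra}\|\le\mu$. Hence, almost everywhere,

$$|e|'\le-|e|/2+|d|+2\mu|y_a'|.\tag{10}$$

Write $f_a=\Phi+h$, where $h=A_{aR}e+A_{aS}d$. Then $|h|\le\mu(|e|+|d|)$. The function $V=\mu(4|e|+6|d|)$ therefore satisfies

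$$V'\le-|h|-V/6+8\mu^2|y_a'|.\tag{11}$$

Below, $F_a$ is viewed as a function of $y_a$, with the other cores at their prescribed values.

*Holding.* From time $T/2$ after the beginning of the round to the end of the delay, the hold valve is closed and the hold pulse is on. By Lemma 4, both coefficients of $F_a$ are $O(\beta^3)$. So

$$\Phi=F_a(y_a)-\beta^2(y_a-\chi)+O(\varepsilon)=-s\,(y_a-\chi'),$$

where $s=(1+o(1))\beta^2$ and $\chi'=\chi+O(\beta)$. Since $\Pi_a(\Phi)=\Phi$, we have $|y_a'-\Phi|\le|h|$. By (11), the function $U=|y_a-\chi'|+2V$ satisfies $U'\le-sU/2$. Initially $U=O(m_1)$, by (9). At the end of the delay, therefore, $y_a=\chi+o(1)$ and $|e|+|d|\le\beta$.

*Release.* Within $O(1)$ time the hold pulse saturates at $0$ and the hold valve opens. Meanwhile $f_a=O(\beta)$, so still $y_a=\chi+o(1)$. Inequality (10), applied without this hold valve, keeps the other components of $e$ bounded by $O(1)$ in total.

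Now include the hold valve in $R$. It adds $O(1)$ to $|e|$, and the hold pulse adds at most $1$ to $|d|$. Thus $V=O(\mu)$, and by (11) this bound persists. For small $\beta$ we have $|y_a-\chi|\le0.001$ at the end of the release, and $V\le0.001$ thereafter.

*Free motion.* By (5), the upper sensor stays saturated at $0$ as long as $y_a\le0.7$, and the lower one as long as $y_a\ge0.3$. While both do, $\Phi=F_a(y_a)$.

When $y_a\in[0.3,0.7]$, the core is unsaturated and $y_a'=\Phi+h$. Then (11) gives

$$\Phi\le0\ \Longrightarrow\ (y_a+2V)'\le0,\qquad\qquad\Phi\ge0\ \Longrightarrow\ (y_a-2V)'\ge0.\tag{12}$$

So the core cannot move more than $0.002$ against a force $\Phi$ of constant sign, however weak that force is.

Suppose that $y_a$ reaches $0.7$ before $0.3$. Since $F_a$ is increasing, (12) implies $F_a(\chi+0.01)>0$, that is, $X>-K_{aa}/100$. In particular $F_a>0$ on $[0.65,1]$. The upper sensor can only increase $\Phi$, so by (12) the core never returns to $0.65$ while the setting is in force. The lower sensor thus remains saturated at $0$ until its off gate fires, and by (5) forever after. Its reader is never enabled.

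If the upper reader never fired, the round would last forever. Since $y'\to0$, (9) would give $h\to0$. The force on $a$ would eventually exceed a positive constant, so $y_a\to1$. By (5) the upper sensor would tend to $1$, and its reader would eventually have force at least $\beta^2/8$. This is a contradiction. The case in which $y_a$ first reaches $0.3$ is symmetric.

*The exceptional states.* Suppose finally that $y_a$ stays in $(0.3,0.7)$ forever. Then $Y=(y_a,y_R)$ obeys a fixed system $Y'=\hat AY+\hat w+Cd$. The symmetric matrix $\hat A$ has the positive Schur complement $K_{aa}$. So it has an eigenvector $\psi$ with eigenvalue $\nu>0$. The nonconstant affine function

$$Z=\psi^T\bigl(Y+\hat w/\nu+Cd/(\nu+1)\bigr)$$

of the state satisfies $Z'=\nu Z$. Being bounded, it must vanish.

Thus at some integer time the state lies in one of finitely many hyperplanes, determined by the perturbed net. The vector field (1) is globally Lipschitz on $\mathbb R^m$, so its time-$t$ maps are bi-Lipschitz. The initial states in question therefore form a null set. $\square$

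**Lemma 7.** *There is a polynomial-time program, independent of the perturbation, with the following properties. It makes a sequence of tests in which only the settings depend on earlier answers. If the answers obey the inequalities of Lemma 6, then every test has $K_{aa}>0$, and the program outputs a setting for which*

$$\|F(y)+\kappa\nabla Q(y)\|_\infty\le\kappa/2\qquad\text{for all }y\in[0,1]^n,\tag{13}$$

*where $10^{-L}\le\kappa\le7^{-L}$.*

**PROOF.** Put $\tau=40^{-L}$ and $\tau'=7^{-5L}$. We build the program from five procedures.

*Trimming.* Suppose a quantity $X\ge0$ can be decreased by certain steps, arranged in levels. Suppose also that we have a test that answers $+$ only if $X>-\eta$, and $-$ only if $X<\eta$. Try the steps level by level, keeping a step if the test then answers $+$ and undoing it otherwise.

Assume that the steps of a level, if all are kept, together exceed each step tried at the preceding level. For the first level, assume instead that they exceed the initial $X$. Then after each level

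$$-\eta\le X\le\eta+\text{the largest step tried at that level}.$$

The lower bound holds because every kept step passed the test. The upper bound is immediate if some step of the level is rejected, and follows by induction otherwise.

*Nulling.* The *value* of a register is the total contribution of its switches to $c_a$. Let $X$ be as in Lemma 6, and suppose $|X|\le\beta^3/2$ when a certain register is off. Turn on its positive switch and trim with the others, using one level per relay. Lemma 4 verifies the assumptions of trimming, and we obtain

$$|X|\le K_{aa}/100+\tau'.\tag{14}$$

To *tare* $a$ is to null with register $0$ at $\chi=0.4$, with the other registers off and the other cores at $0$. This is possible because $c_a=O(\beta^4)$ without the registers.

*Flattening.* We next reduce $K_{aa}$ to at most $\tau$ while keeping it positive. The sizes of the fine valves are unknown, so we compare the slope with them directly.

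Let $s=K_{aa}>0$, and let $r$ be the increase in $s$ caused by opening a given probe. Lemma 4 gives $r\ge\beta^881^{-L}\ge100\tau'$. Tare $a$. Null at $\chi=0.6$ with register $1$, and then separately with register $2$. By (14), each of the two values lies in

$$[-0.22s-2\tau',\ -0.18s+2\tau'].$$

Open the probe and tare again. Turn on both of these register settings, and test at $\chi=0.6$. The answer $+$ implies

$$0.22(s+r)-0.36s+5\tau'>0,\quad\text{and hence}\quad s<2r.$$

The answer $-$ implies

$$0.18(s+r)-0.44s-5\tau'<0,\quad\text{and hence}\quad s>r/2.$$

Close the probe afterwards.

Start with the slope dial at rest. For $j=1,\dots,L$, make this comparison $1000$ times with the probe on relay $j$. After each answer $-$, close one ordinary valve on that relay.

Let $s_j$ be the effect of one such valve at the beginning of stage $j$. Throughout the stage, ordinary valves on relay $j$ have effect $(1+o(1))s_j$, and $r=(4+o(1))s_j$. So $s$ stays positive. Lemma 4 also gives $s_{j-1}\le82s_j$.

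We claim that $s\le9s_j$ after stage $j$. At the beginning of the stage, $s\le738s_j$. This follows by induction for $j>1$, and from Lemma 4.3 for $j=1$. Since $s$ stays positive, not all $1000$ answers can be $-$. An answer $+$ gives $s<2r\le9s_j$, proving the claim. At the end, $0<K_{aa}\le9s_L\le\tau$.

*Arithmetic.* Flatten and tare $a$. Tests at $\chi=0.4$ now determine, with error $O(\tau)$, the sign of $\sum_{b\ne a}K_{ab}y_b$ plus the values of registers $1,2,3$.

Say that a number is *stored at $a$* if the program remembers a setting of one of these three registers with that value. By Lemma 4.2, a stored value is reproduced exactly whenever its setting is restored.

Nulling one register against another negates a stored number, with error $O(\tau)$. Two negations copy it to a different register. Nulling against two registers gives the negative of their sum. By repeated doubling and addition, a number $X$ stored with error $\eta$ yields $jX$ with error $O(|j|(\eta+\tau))$. This takes $O(B)$ operations for an integer $|j|\le2^B$. All numbers used below are far smaller than $\beta^3$, so nulling applies to them.

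Nulling with a neighbor $b$ clamped at $1$ stores $-K_{ab}$, with error $O(\tau)$.

*Tuning a coupling.* Choose one coupling dial. Define $\kappa$ as its value of $|K_{ab}|$ when exactly the valves on relays $1,\dots,L/2$ are open. By the choice of $L$,

$$(1+0.8\beta^8)^{L/2}e^{-O(\varepsilon L)}\ge2^{B+1}.$$

By Lemma 4.4, every coupling dial therefore has $|K_{ab}|\le\kappa/4$ with all valves closed, and $|K_{ab}|\ge2^{B+1}\kappa$ with the valves on relays $1,\dots,L$ open.

Let $Y\in[\kappa/2,\,2^{B+1}\kappa)$ be stored at an endpoint $a$ of the edge. Starting with all valves closed, trim $X=Y-|K_{ab}|$ by opening valves. Level $0$ consists of the valves on relays $1,\dots,L$, and level $j\ge1$ consists of those on relay $L+j$. To test the sign of $X$, flatten and tare $a$ afresh, clamp $b$ at $1$, and oppose $K_{ab}$ by a register of absolute value $Y+O(\tau)$.

The preceding bound verifies the trimming assumption at level $0$. Since $|K_{ab}|$ only increases as steps are kept, Lemma 4 shows that each later step is at least $1/200$ of every step tried at the preceding level. The last steps are smaller than $\tau$. Hence we obtain $|K_{ab}|=Y+O(\tau)$.

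*The program.* Store $\kappa$ at an endpoint of the chosen dial. Pass it along a spanning tree of the interaction graph: tune each tree edge to the number stored at one end, and store the result at the other end. Now $\kappa$ is stored at every core with error $O(n\tau)$.

Next tune each $K_{ab}$ to $-\kappa$ times the coefficient of $y_ay_b$ in $Q$. Finally, keep the coupling dials fixed, and flatten and tare each core $a$. Turn on a register whose value is $-\kappa$ times the coefficient of $y_a$ in $Q$. These last adjustments affect no other core.

Every coefficient of $F+\kappa\nabla Q$ is now $O(n2^B\tau)$. Since $\tau\le4^{-L}\kappa$ and the degree is bounded, (13) follows. All loops have fixed polynomial length, so only the settings are adaptive. $\square$

**Lemma 8.** *Suppose the final round begins as in Lemma 5.3, with a setting satisfying (13). From the end of its delay, the core state stays within distance $0.01$ of $\Gamma$. It starts within that distance of $v^*$ and converges to the last vertex of $\Gamma$.*

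**PROOF.** Put $\lambda=\kappa\Lambda$. Then $10^{-L}\le\lambda\le2^{-n}$, and

$$\|F+\lambda\nabla P\|_2\le\lambda/n^2.$$

The padding of $\pi$ allows us to assume that $n$ exceeds any fixed constant.

Let $y_C$ be the core state. Let $e$ be the deviation of the relays and open valves from their equilibrium values for $y_C$, as used in defining (4). During the second half of the delay, all cores are saturated. The argument for (10), now with no free core, shows that $e$ and the defects decay exponentially. By the choice of $T$, the quantities $|e|$, $|y_C-v^*|$ and the total defect of the switches, closed valves, pulses and sensors are $O(\lambda^2)$ at the end of the delay.

Within $O(\log n)$ further time, say at time $t_1$, all clamps are saturated at $0$. A state cannot decay faster than $e^{-t}$. So until $t_1$, every clamp of the final round still exerts a force of size at least $\sqrt\beta\,n^{-O(1)}$. As long as the cores remain saturated, all other forces on them total $O(\lambda)$. Hence they do remain saturated, and the bounds on $e$ and $y_C-v^*$ still hold at $t_1$.

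For $t\ge t_1$, let $\zeta_a(t)=\zeta_a(t_1)e^{-(t-t_1)}$ be the magnitude of the force of the last clamp on $a$. Put $M=-A_{RR}$, whose eigenvalues lie in $[1/2,3/2]$, and define

$$\Psi=\lambda P(y_C)+\tfrac12e^TMe+\sum_a\zeta_a(t)\,|y_a-v_a^*|.$$

The last sum is affine in $y_C$ on the cube, and $\Psi(t_1)=O(\lambda^2)$.

Let $Y=(y_C,y_R)$. Completing the square in $y_R$ shows that the force on these units is $-\nabla_Y\Psi+g$. Here $g$ consists of $F+\lambda\nabla P$ and the effects of the remaining defects, so $\|g\|_2\le2\lambda/n^2$. Since the $\zeta_a$ decrease, (2) gives

$$\Psi'\le-\|Y'\|_2\bigl(\|Y'\|_2-2\lambda/n^2\bigr).\tag{15}$$

In particular $\Psi'\le\lambda^2$. Thus $\Psi\le O(\lambda/n)$ up to the time $t_2=t_1+2\ln(1/\lambda)$. After $t_2$, every $\zeta_a\le\lambda^2$.

Consider a time after $t_2$ at which $\rho(y_C)\le0.01$ and $\Psi'>0$. By (15), $\|Y'\|_2\le2\lambda/n^2$. The units of $R$ are unsaturated, so $y_R'=-Me+g_R$, and hence $\|e\|_2=O(\lambda/n^2)$. Each core then has force

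$$f_a=-\lambda\,\partial_aP+O(\lambda/n^2)$$

and speed $O(\lambda/n^2)$. Lemma 3.1 gives $\rho(y_C)=O(1/n)$, and therefore $\Psi=O(\lambda/n)$.

It follows that $\Psi\le O(\lambda/n)$ for as long as $\rho(y_C)\le0.01$. During this time $\rho(y_C)^2\le2\Psi/\lambda\le O(1/n)$. For large $n$, the distance can therefore never reach $0.01$.

Finally, $y'\to0$ implies $e\to0$. Every limit point of $y_C$ thus satisfies $\Pi_a(F_a)=0$ for all $a$. By Lemma 3.2 it is the last vertex of $\Gamma$. $\square$

We can now finish the proof of Theorem 1. Take a good initial state outside the null set of Lemma 6. By induction on the rounds, Lemmas 5–7 show that every test ends with a valid answer and that the final round begins with a setting satisfying (13). Lemmas 2 and 8 show that the outputs converge to $\pi^N(x)$.

For the swings, split $\Gamma$ at a vertex $v$ after $v^*$. The trajectory starts near the first part and ends near the second. By continuity, at some time it is within $0.01$ of both. Vertex-disjoint edges of the cube have distance at least $1$, so at that time it is within $0.02$ of $v$. Repeating the argument from that time onward shows that the trajectory passes near all subsequent vertices in order. By Lemma 2, the clock unit swings at least $N$ times.

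By Hoeffding's inequality [7], the initial states that are not good have measure at most $e^{-m_0/8}\le e^{-m/16}$. Every state in $[1/4,1]^m$ is good.

Put $\delta=\varepsilon/2$, and round all weights and biases to the nearest multiple of $\delta$. Every $\delta$-perturbation of the rounded net is an $\varepsilon$-perturbation of the net analyzed above. The theorem follows. $\square$

## 5 Transient Length and Computational Power

**Corollary 9.** *Let $\delta$ be as in Theorem 1. In both statements below, all weights and biases are multiples of $\delta$ in $[-4,4]$. The conclusions hold for every $\delta$-perturbation, from all initial states outside a set of measure at most $e^{-m/16}$ that may depend on the perturbation.*

1. *There is a constant $c>0$ such that, for every sufficiently large $m$, some net of $m$ units has a unit that swings at least $2^{m^c}$ times. The last of these swings ends after time $2^{m^c}$.*
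2. *For every language in PSPACE, there is a polynomial-time map from words to nets such that membership of a word can be decoded in polynomial time from the limits of the output units.*

**PROOF.** 1. Apply Theorem 1 to a fixed circuit with $N=2^l$. The net has $l^{O(1)}$ units, and adding reset units brings it to any larger size. By (1), each swing takes time at least $\ln9>1$.

2. Computing $\pi^N(x)$ from $\pi$, $x$ and binary $N$ is complete for $\mathrm{FP}^{\mathrm{PSPACE}}$ under polynomial-time many-one reductions [5, Observation 9 and Theorem 3]. Such a reduction consists of a polynomial-time encoding of the input and a polynomial-time decoding of the output. Apply Theorem 1 to the encoded input. $\square$

In particular, part 1 holds with probability at least $1-e^{-m/16}$ when the initial state is uniform and the errors are independent and uniform in $[-\delta,\delta]$. Under such random errors in the existing weights, binary nets converge with high probability within quasi-polynomially many sequential updates [6]. Smoothed analysis therefore separates the continuous-time model from the binary one.

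## 6 Conclusions and Open Problems

Exponential transients and polynomial-space computation in saturated-linear Hopfield nets require neither large weights, nor precise weights, nor a prepared initial state. For suitable wirings they occur throughout a cube of fixed side length in the space of symmetric weights. The precision that the computation needs is produced by the net itself.

The constants $\delta$ and $c$ obtained here are extremely small, and we have not tried to optimize them. Can $2^{\Omega(m)}$ oscillations, as in [15], be achieved with bounded weights and constant tolerance? Can the degree of the whole net be bounded?

The proof relies on the stated error model. Repeating an experiment requires static errors, and passing a common scale between cores requires symmetry. The absence of new links keeps the controller from disturbing its own measurements. It would be particularly interesting to know whether self-calibration is possible when small parasitic links join all pairs of units. We also use the fact that a saturated unit tends exactly to $0$ or $1$, so our argument does not settle the corresponding question for smooth sigmoids.
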